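# Causal Imitation Learning with Intermittent Confounders: A Sharp Threshold and Minimax Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent confounders that persist over several timesteps bias imitation learning, and the existing instrumental variable (IV) remedies require additive confounding. We study confounders that may replace the action of a deterministic expert in an arbitrary way. The latent variables are independent, each acts on at most $\tau+1\ge2$ consecutive steps, and the action at any fixed state is replaced with probability at most $\eta$. We prove that the expert's confounder-free behavior is identifiable in every environment and at every horizon if and only if $\eta\le\tau^\tau/(\tau+1)^{\tau+1}$.

Strictly below this threshold, we determine up to logarithms the minimax error from $n$ demonstrations of length $T$, for a finite class $\Pi$ containing the expert. Let $\mu<\lambda$ be the roots of $z^\tau(1-z)=\eta$ in $(0,1)$. In general the error is $\min\{1,\lambda^{-T}\log|\Pi|/n\}$. Suppose further that the activation of the confounder does not depend on the state, and that the expert can usually recover from it. Then the offline error becomes $(\log|\Pi|/n)(nT/\log|\Pi|)^{\log\lambda/\log\mu}$ whenever this is smaller, and with known dynamics it becomes $\log|\Pi|/n$. A two-stage voting framework attains all three rates. Its offline version needs neither $\tau$ nor $\eta$.

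## 1 Introduction

Imitation learning (IL) fits a policy to recorded expert behavior. If the records are clean and the expert is a deterministic member of a finite class $\Pi$, behavioral cloning reaches error $O(\log|\Pi|/n)$ at every horizon [3]. Records are seldom clean. A driver who is distracted for several seconds both moves the car into unusual states and acts wrongly in them. The distraction is a latent confounder, and it can make the wrong action the most common one in those states.

Causal inference offers a way to remove this bias. Swamy et al. [15] used the previous state as an IV, and Shao et al. [12] used earlier histories, given a bound on the confounding duration. Closest to this paper, Zeng et al. [16] proposed the Confounded Causal Imitation Learning (C2L) model, in which the duration is unknown, and selected an IV by a residual independence test. They left time-varying confounding as future work.

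All three approaches assume that the confounder is *added* to the action. This does not describe a missed turn, a wrong button or a withheld treatment. They also need a past state that is relevant to the current one, which can fail in very simple problems.

**Example 1.** Time is divided into blocks of two steps, each starting in state $o$. The expert always intends action $0$. Independently in each block, with probability $\eta$, a confounder turns both actions into $1$. After a first action $1$, the second state is $o'$. After a first action $0$, it is $o'$ with probability $\eta/2$ and $o$ otherwise.

More than two thirds of the actions recorded at $o'$ are wrong, however small $\eta$ is. A policy that clones the most common action leaves the expert's path with probability $1-(1-\eta/2)^{T/2}$. Every earlier state is independent of the second state of a block, so none is a relevant instrument for it.

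We therefore ask how much persistent confounding of arbitrary form IL can tolerate, and at what cost in data. Our approach replaces the past state by a *clean run*, a stretch of steps on which the recorded actions match the policies being compared. Our contributions are as follows.

1. We give a necessary and sufficient condition on the frequency $\eta$ and duration $\tau$ for a deterministic expert's behavior to be identifiable in all environments (Theorems 1 and 2). The confounding may be non-additive, state-dependent and time-varying, and the actions may be discrete.
2. For finite classes containing the expert, we develop a two-stage framework with an offline version and a version for known dynamics. Strictly below the threshold, and under state-independent activation and a recovery condition, both need only polynomially many demonstrations (Theorem 3).
3. We prove that the rates are optimal up to logarithms (Theorem 4). Under those conditions the offline sample exponent diverges as $\eta$ approaches the threshold, whereas known dynamics retain the unconfounded exponent.

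Two other lines of work are closely related. For expert mistakes that are independent over time, offline IL can already require exponentially many demonstrations, and an interactive expert avoids this [5, 11, 14]. Our mistakes are dependent, and we make no queries to the expert. In probability theory, $\tau^\tau/(\tau+1)^{\tau+1}$ is known as Shearer's threshold for the Lovász local lemma on $\tau$-dependent sequences [6, 7, 13]. Lemma 1(b) and the extremal process behind Theorem 2 come from that literature. What we add is their connection to identification, the learning framework, and the exact statistical exponent, which also depends on the smaller root $\mu$.

## 2 Problem formalization

### 2.1 Preliminaries

A ***latent confounder*** is an unobserved common cause of a state and an action. A ***valid IV*** is associated with the state, is independent of the confounder, and affects the action only through the state. We do not assume that one exists.

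For an integer $\tau\ge1$, the ***critical frequency*** is

$$\eta_c=\max_{0\le z\le1}z^\tau(1-z)=\frac{\tau^\tau}{(\tau+1)^{\tau+1}}.$$

It equals $1/4$, $4/27$ and $27/256$ for $\tau=1,2,3$, and is of order $1/\tau$. For $0<\eta\le\eta_c$, let $\mu\le\lambda$ be the roots in $(0,1)$ of

$$z^\tau(1-z)=\eta,\qquad\text{and put}\qquad \rho=\frac{\log\lambda}{\log\mu}.$$

Then $\mu\le\tau/(\tau+1)\le\lambda$, with strict inequalities when $\eta<\eta_c$. In particular, $\lambda\ge1/2$ and $\lambda^{-\tau}<3$. The exponent $\rho$ increases from $0$ to $1$ as $\eta$ increases from $0$ to $\eta_c$.

### 2.2 Intermittently confounded imitation learning models

The state and action spaces are standard Borel. A demonstration of length $T$ is generated by $s_1=f_1(e_1)$ and

$$s_t=f_t(s_{t-1},a_{t-1},e_t),\qquad a_t=g_t(s_t,U_t),\qquad U_t=(u_{t-\tau},\dots,u_t). \tag{1}$$

The latent variables $u_t$ and transition noises $e_t$ are mutually independent, and their laws may vary with time. The maps $f_t$ and $g_t$ are measurable and otherwise arbitrary. The expert is a deterministic policy $\pi^\star=(\pi^\star_1,\dots,\pi^\star_T)$.

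**Assumption 1 (Confounding Frequency).** For every $t$ and every fixed state $s$,
$$\mathbb P\big(g_t(s,U_t)\ne\pi^\star_t(s)\big)\le\eta .$$

This is a condition on the intervention $do(s_t=s)$. Conditionally on *observing* $s_t=s$, the recorded action may be wrong with probability one.

Model (1) has the temporal structure of C2L [16], and $\tau=1$ corresponds to the main model of [15]. The additive equation $a_t=\pi^\star(s_t)+h(U_t)$ satisfies Assumption 1 when $\mathbb P(h\ne0)\le\eta$. Noise that perturbs every action, such as Gaussian noise, has $\eta=1$ and falls outside our positive results. Thus we drop additivity and instead restrict how often the confounder acts.

The *nominal trajectory* is obtained by running $\pi^\star$ without confounding. Write $s_t^\star$ for its states and $d_t$ for the law of $s_t^\star$. The error of a policy is

$$\operatorname{err}(\pi)=\mathbb P\big(\pi_t(s_t^\star)\ne\pi_t^\star(s_t^\star)\text{ for some }t\le T\big).$$

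For a randomized or history-dependent policy, it is the probability of ever choosing another action when fed the nominal trajectory. It equals the total variation distance between the two confounder-free trajectory laws. Hence it bounds the confounder-free value gap $J(\pi^\star)-J(\pi)$ for every total reward in $[0,1]$.

**Our goal** is to decide when the law of the demonstrations determines a policy with zero error, and to find the smallest error attainable from $n$ independent demonstrations.

## 3 Identifiability of the expert policy

We compare two policies at a step where they disagree and both have just explained a run of actions. All proofs are in the Appendix.

**Definition 1 (Clean-Run Criterion, namely CR Criterion).** Let $\pi,\pi'$ be deterministic policies and let $1\le L\le T$. Step $t$ of a demonstration is an *$L$-dispute* if

$$\pi_t(s_t)\ne\pi'_t(s_t)\quad\text{and}\quad a_j=\pi_j(s_j)=\pi'_j(s_j)\ \text{ for all }\max(1,t-L)\le j<t .$$

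A policy *wins* the dispute if it predicts $a_t$. We say that $\pi$ satisfies the CR Criterion if, for every $\pi'$, a $T$-dispute won by $\pi$ is at least as likely as a $T$-dispute won by $\pi'$.

The criterion involves only the law of the demonstrations. The following lemma explains why a clean run is informative.

**Lemma 1 (Clean-Run Inequality).** Let $0<\eta\le\eta_c$. Let $v_1,v_2,\dots\in\{0,1\}$ be adapted to a filtration $(\mathcal F_j)_{j\ge0}$, with $\mathbb P(v_j=1\mid\mathcal F_{j-\tau-1})\le\eta$ for $j>\tau$. Let $w\in[0,1]$ be $\mathcal F_0$-measurable, and put $q_j=\mathbb E\big[w\prod_{i=1}^j(1-v_i)\big]$.

(a) If $\eta<\eta_c$, then $q_j\ge\lambda q_{j-1}-\mu^{j-\tau}q_0$ for all $j\ge1$.

(b) If $\mathbb P(v_j=1\mid\mathcal F_0)\le\eta$ also holds for $j\le\tau$, then $q_j\ge\lambda q_{j-1}$ for all $j\ge1$. The inequality is strict if $q_0>0$.

Think of $v_j$ as indicating a mistake. Part (b) says that after a history with no mistakes, the next action is correct with probability greater than $\lambda$. Part (a) allows the run to start from a history selected by an arbitrary, possibly confounded, weight $w$. The resulting bias decays like $\mu^j$, which is faster than $\lambda^j$.

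**Theorem 1 (Necessary and Sufficient Condition for Policy Validity).** Suppose that Assumption 1 holds with $0<\eta\le\eta_c$. Then, in every model (1) and at every horizon, a deterministic policy $\pi$ satisfies the CR Criterion if and only if $\operatorname{err}(\pi)=0$.

No other criterion tolerates a larger frequency.

**Theorem 2 (Non-Identifiability above the Threshold).** Let $\eta>\eta_c$. For every sufficiently large $T$, there are two models satisfying Assumption 1 with the following properties. They share a deterministic environment with two states and two actions, they have the same law of demonstrations, and their nominal trajectories differ. Every learner has expected error at least $1/2$ in one of them, whatever the sample size.

## 4 Clean-run imitation learning framework

The CR Criterion uses demonstrations that are clean from the first step, and these can be exponentially rare. Shorter runs are more plentiful but biased. In Stage I we collect votes at every run length. In Stage II we select a policy without having to choose the length.

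> **Algorithm 1: Clean-Run Framework**
>
> **Require:** $n$ demonstrations, a finite class $\Pi$ of deterministic policies, and a confidence level $\delta\in(0,1)$. Optionally, the dynamics and a recovery time $k\ge1$.
>
> 1. For all $\pi,\pi'\in\Pi$ and $L\le T$, count the votes $N_L(\pi,\pi')$ for $\pi$ against $\pi'$. ▷ *Stage I*
> 2. For each $\pi$, find the largest $L$ at which it is refuted, taking $0$ if there is none. ▷ *Stage II*
>
> **Ensure:** A policy $\hat\pi$ for which this value is smallest.

### 4.1 Stage I: Collecting the votes

For each demonstration, draw independent uniform variables $\theta_1,\dots,\theta_T$ on $[0,1]$. Fix $\pi,\pi'$ and $L$. An $L$-dispute at time $t$ is *kept* if $\theta_t<A_t$, for the weight $A_t$ defined below. The demonstration votes for the winner of its first kept dispute. It abstains if there is no kept dispute or neither policy wins it.

**Offline version.** Set $A_t=1$.

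**Known dynamics.** Here we discard disputes that are reached more often than they would be without confounding. Let $K_t^\pi(s,\cdot)$ be the law of the state after $k$ confounder-free steps of $\pi$ from $s_t=s$. Let $\nu_t$ be the law of the state at time $t$ in a confounder-free run of $\pi$, restricted to runs on which $\pi$ and $\pi'$ agree before $t$. This sub-probability measure is symmetric in the two policies.

Put $t_1=\max(1,t-L)$. If $t\le L+k$, let $A_t$ be the indicator that both policies match all actions before $t_1$. Otherwise put $t_0=t_1-k$ and $A_t=(A_t^\pi+A_t^{\pi'})/2$, where

$$A_t^\pi=\mathbf 1\{a_j=\pi_j(s_j)\text{ for }t_0\le j<t_1\}\;\frac{d\big(\nu_{t_1}\wedge K_{t_0}^\pi(s_{t_0},\cdot)\big)}{dK^\pi_{t_0}(s_{t_0},\cdot)}(s_{t_1}). \tag{2}$$

Here $\wedge$ denotes the minimum of two measures, and we take a jointly measurable density with values in $[0,1]$. This rejection step is in the spirit of Nummelin splitting [8].

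### 4.2 Stage II: Learning the policy

Let $\ell=\log(4T|\Pi|/\delta)$. A policy $\pi$ is *refuted at $L$* if some $\pi'\in\Pi$ satisfies

$$\sqrt{N_L(\pi',\pi)}-\sqrt{N_L(\pi,\pi')}>4\sqrt\ell .$$

The selection rule resembles estimation by pairwise tests [1], with the run length in place of a distance. To obtain polynomial rates we use one more condition.

**Assumption 2 (State-Independent Activation and Recovery).** There are $k\ge1$ and $c\in(0,1]$ such that the following hold.

(i) For each $t$ there is an indicator $b_t=b_t(U_t)$ with $\mathbb P(b_t=1)\le\eta$, such that $g_t(s,U_t)=\pi_t^\star(s)$ for all $s$ whenever $b_t=0$.

(ii) For each $t\le T-k$ there is a set $G_t$ with $\mathbb P(s_t\notin G_t)\le1/6$ in the demonstrations, such that $K_t^{\pi^\star}(s,\cdot)\ge c\,d_{t+k}$ for all $s\in G_t$.

Part (i) still lets the *effect* of the confounder depend on the state. In additive models it follows from Assumption 1. Part (ii) holds with $c=1$ for a controller that returns to a deterministic reference path within $k$ steps. It allows one sixth of the demonstrations to be in unrecoverable states at any time.

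**Theorem 3 (Finite-Sample Guarantees).** Suppose that Assumption 1 holds with $0<\eta<\eta_c$ and that $\pi^\star\in\Pi$. Put $\Gamma=\sqrt\lambda-\sqrt{1-\lambda}>0$. For either version of Algorithm 1, the applicable bounds below hold together with probability at least $1-\delta$.

(i) With no further assumption,
$$\operatorname{err}(\hat\pi)\le\frac{256}{\Gamma^2}\,\lambda^{-T}\frac{\ell}{n}.$$

(ii) Under Assumption 2, with $B=12(k+1)/(c\lambda^k)$, the offline version satisfies
$$\operatorname{err}(\hat\pi)\le\frac{768B}{\Gamma^2}\,\frac{\ell}{n}\Big(\frac{nT}{\ell}\Big)^{\rho}.$$

(iii) Under Assumption 2, the version given the dynamics and $k$ satisfies
$$\operatorname{err}(\hat\pi)\le C(\eta,\tau,k,c)\,\frac{\ell}{n}.$$

The offline version uses none of $\tau,\eta,k,c$. No bound depends on the size of the state or action space.

## 5 Optimality of the rates

The next result applies to all learners, including those that know $\eta$ and $\tau$ and return randomized or history-dependent policies outside $\Pi$.

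**Theorem 4 (Minimax Lower Bounds).** Let $0<\eta<\eta_c$. There is $c_0=c_0(\eta,\tau)>0$ such that the following holds for all $T\ge1$ and $1\le m\le n$. In each setting below, there are a class of $2^m$ policies and a family of models, with experts in that class, on which every learner has worst-case expected error at least the stated value.

(i) Under Assumption 1, with known dynamics:
$$c_0\min\{1,\ \lambda^{-T}m/n\}.$$

(ii) Under Assumption 2 with $k=c=1$, with unknown dynamics:
$$c_0\min\Big\{1,\ \lambda^{-T}\frac mn,\ \frac{1}{\log^2(2nT)}\,\frac mn\Big(\frac{nT}{m}\Big)^\rho\Big\}.$$

(iii) Under Assumption 2 with $k=c=1$, with known dynamics:
$$c_0\,m/n.$$

Taking $\delta=1/n$ in Theorem 3 matches these bounds up to logarithms. For fixed $\eta<\eta_c$, $\tau$, $k$ and $c$, the number of demonstrations needed for a small error $\varepsilon$ is therefore as follows.

| Setting | Demonstrations, up to logarithms |
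|---|---|
| Assumption 1 only | $\lambda^{-T}\varepsilon^{-1}\log\lvert\Pi\rvert$ |
| Assumption 2, offline | $\min\{\lambda^{-T}\varepsilon^{-1},\ (T^\rho/\varepsilon)^{1/(1-\rho)}\}\log\lvert\Pi\rvert$ |
| Assumption 2, known dynamics | $\varepsilon^{-1}\log\lvert\Pi\rvert$ |

For $\tau=1$ and $\eta=0.09,\ 0.16,\ 0.21,\ 0.24$, the offline exponent $1/(1-\rho)$ is about $1.05,\ 1.16,\ 1.42,\ 2.26$. The model class grows with $\eta$, and $\rho\to1$ as $\eta\uparrow\eta_c$. Taking $T$ of order $\log n$ in (ii) thus shows that for $\eta\ge\eta_c$ no offline learner has sample complexity polynomial in $T$ and $1/\varepsilon$. This holds even for two policies and one-step recovery.

The construction for (ii) shows why both roots appear. Ordinary demonstrations stay clean for $j$ steps with probability about $\lambda^j$. A hidden subpopulation stays clean with probability about $\mu^j$ and then makes a mistake with certainty. The environment over-represents this subpopulation at the decisive states, so that its wrong actions exactly cancel the evidence from all short runs.

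## 6 Conclusion

For a deterministic expert, intermittent confounding of arbitrary form can be removed in every environment exactly when its frequency is at most Shearer's threshold. Strictly below the threshold, clean runs give minimax rates up to logarithms. Under state-independent activation and recovery, the cost of unknown dynamics is a polynomial factor with exponent $\log\lambda/\log\mu$.

These guarantees are statistical. Algorithm 1 enumerates pairs of policies, and we report no experiments. The offline lower bound uses state and action spaces of size polynomial in $nT$, so small tabular problems may be easier. Efficient implementations, stochastic experts, and intermittent confounding combined with noise on every action remain open.

## Appendix A: Proofs of identifiability

### A.1 Proof of Lemma 1

For $j>\tau$, dropping the last $\tau$ factors of the product gives

$$q_{j-1}-q_j=\mathbb E\Big[w\,v_j\prod_{i<j}(1-v_i)\Big]\le\mathbb E\Big[w\,v_j\prod_{i\le j-\tau-1}(1-v_i)\Big]\le\eta\,q_{j-\tau-1}.$$

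Put $\Delta_j=\lambda q_{j-1}-q_j$. Using $\eta=(1-\lambda)\lambda^\tau$ and telescoping, we obtain

$$\Delta_j\le(1-\lambda)\big(\lambda^\tau q_{j-\tau-1}-q_{j-1}\big)=(1-\lambda)\sum_{i=1}^\tau\lambda^{i-1}\Delta_{j-i}. \tag{3}$$

The coefficients on the right are positive.

For (a), the sequence $\mu^j$ satisfies (3) with equality, because

$$(1-\lambda)\sum_{i=1}^\tau\lambda^{i-1}\mu^{\tau-i}=\frac{\eta-(1-\lambda)\mu^\tau}{\lambda-\mu}=\mu^\tau .$$

For $1\le j\le\tau$ we have $\Delta_j\le q_0\le\mu^{j-\tau}q_0$. Induction with (3) gives $\Delta_j\le\mu^{j-\tau}q_0$ for all $j$.

For (b), set $q_j=q_0$ for $j<0$. The additional hypothesis makes (3) valid for every $j\ge1$. Since $\Delta_j=-(1-\lambda)q_0$ for $j\le0$, induction gives $\Delta_j\le0$, strictly if $q_0>0$. ∎

### A.2 The bias of a vote

Fix a deterministic policy $\pi$ and compare it with $\pi^\star$. Let $\varepsilon_t$ be the probability that the two first disagree at time $t$ on the nominal trajectory. Then $\varepsilon:=\sum_t\varepsilon_t=\operatorname{err}(\pi)$.

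Let $p_L$ be the probability that a demonstration has a kept $L$-dispute. Let $P_L^+$ and $P_L^-$ be the probabilities of a vote for $\pi^\star$ and for $\pi$. Note that $P_L^++P_L^-\le p_L$.

**Lemma 2 (Bias of the Votes).** Suppose that Assumption 1 holds with $0<\eta\le\eta_c$.

(a) $p_T\ge\lambda^T\varepsilon$ and $P_T^+\ge\lambda p_T$. The latter inequality is strict if $\varepsilon>0$.

(b) If $\eta<\eta_c$ and $L<T$, then $P_L^+\ge\lambda p_L-\beta_L$. Here $\beta_L=T\mu^{L+1-\tau}$ for the offline version, and $\beta_L=\varepsilon\mu^{L+1-\tau}$ with known dynamics.

*Proof.* Fix $t$ and put $t_1=\max(1,t-L)$. Let $\mathcal F_0$ be generated by all the $e_i$ and $\theta_i$ and, if $t_1>1$, also by the $u_i$ with $i<t_1$. For $j\ge1$, let $\mathcal F_j$ be generated by $\mathcal F_0$ and the $u_i$ with $i\le t_1+j-1$.

Run $\pi^\star$ without confounding from $\tilde s_{t_1}=s_{t_1}$, using the same transition noises as the demonstration. The resulting states $\tilde s_i$ are $\mathcal F_0$-measurable. Define

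$$v_j=\mathbf 1\{g_i(\tilde s_i,U_i)\ne\pi_i^\star(\tilde s_i)\},\qquad i=t_1+j-1 .$$

For $j>\tau$, the vector $U_i$ is independent of $\mathcal F_{j-\tau-1}$. Assumption 1 therefore gives the hypothesis of Lemma 1. If $t_1=1$, every $U_i$ is independent of $\mathcal F_0$, so the hypothesis of Lemma 1(b) holds as well.

Let $w_t$ be the indicator that all three of the following occur:

- no dispute is kept before $t_1$;
- $\theta_t<A_t$;
- along $\tilde s$, the two policies first disagree at time $t$.

This variable is $\mathcal F_0$-measurable. The demonstration follows $\tilde s$ for as long as the $v_j$ vanish. Hence the first kept dispute is at $t$ exactly when $w_t=1$ and $v_1=\dots=v_{t-t_1}=0$.

Apply Lemma 1 with $w=w_t$ and $j=t-t_1+1$. The first kept dispute is at $t$ with probability $q_{j-1}$. It is at $t$ and won by $\pi^\star$ with probability $q_j$.

If $L=T$, then $t_1=1$, $A_t=1$ and $q_0=\varepsilon_t$. Summing the conclusions of Lemma 1(b) over $t$ proves (a).

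For (b), use Lemma 1(b) when $t_1=1$. Otherwise use Lemma 1(a) with $j=L+1$. Summing gives

$$P_L^+\ge\lambda p_L-\mu^{L+1-\tau}\sum_t\mathbb E w_t .$$

The offline bound follows from $w_t\le1$.

With known dynamics, we show that $\mathbb Ew_t\le\varepsilon_t$. If $t\le L+k$, then $w_t=1$ forces the demonstration to be nominal up to $s_{t_1}$, with no earlier disagreement. The first nominal disagreement is then at $t$, as required.

If $t>L+k$, let $\phi(s)$ be the probability that a confounder-free run of $\pi^\star$ from $s_{t_1}=s$ has its first disagreement at $t$. Then

$$\int\phi\,d\nu_{t_1}=\varepsilon_t,\qquad \mathbb Ew_t\le\mathbb E[A_t\phi(s_{t_1})]. \tag{4}$$

Let $\pi'\in\{\pi,\pi^\star\}$. When $\pi'$ matches the actions at times $t_0,\dots,t_1-1$, the state $s_{t_1}$ equals the endpoint of the confounder-free run of $\pi'$ from $s_{t_0}$ with the same transition noises. Given $s_{t_0}$, this endpoint has law $K_{t_0}^{\pi'}(s_{t_0},\cdot)$. Substitute it for $s_{t_1}$, and then drop the indicator in (2). This yields

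$$\mathbb E\big[A_t^{\pi'}\phi(s_{t_1})\big]\le\mathbb E\int\phi\,d\big(\nu_{t_1}\wedge K_{t_0}^{\pi'}(s_{t_0},\cdot)\big)\le\varepsilon_t .$$

Averaging over the two policies completes the proof. ∎

### A.3 Proof of Theorem 1

A demonstration has at most one $T$-dispute. If $\operatorname{err}(\pi)>0$, Lemma 2(a) gives $P_T^+>\lambda p_T\ge p_T/2$. Hence $P_T^+>P_T^-$, and $\pi$ violates the criterion.

Lemma 2(a) also gives $P_T^+\ge P_T^-$ against every competitor, so $\pi^\star$ satisfies the criterion. Now let $\operatorname{err}(\pi)=0$. Almost surely, a demonstration that has so far matched either $\pi$ or $\pi^\star$ is on the nominal trajectory, where the two agree. They therefore have the same $T$-disputes and outcomes against every competitor. So $\pi$ satisfies the criterion too. ∎

### A.4 Proof of Theorem 2

We use the process of [7, Section 4.2], with probabilities capped at $1/2$. Define

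$$x_t=\min\Big\{\frac12,\ \frac{\eta}{\prod_{\max(1,t-\tau)\le i<t}(1-x_i)}\Big\}.$$

By induction, the denominators are nonincreasing and $x_t$ is nondecreasing. If $t>\tau$ and $x_t<1/2$, then

$$x_t\ge\frac{\eta}{(1-x_{t-\tau})^\tau}\ge\frac{\eta}{\eta_c}\,x_{t-\tau}.$$

Since $\eta>\eta_c$, it follows that $x_T=1/2$ for all sufficiently large $T$.

Take independent $u_t\sim\mathrm{Bernoulli}(x_t)$, with $u_t=0$ for $t\le0$. Put $b_t=u_t\prod_{i=1}^\tau(1-u_{t-i})$, so that $\mathbb P(b_t=1)\le\eta$.

The states are *on* and *off*, and the initial state is *on*. Action $0$ preserves the state, and action $1$ leads to *off*. For $\omega\in\{0,1\}$, the expert $\pi^\omega$ plays $\omega$ in state *on* at time $T$, and plays $0$ otherwise. The recorded action is $a_t=\pi_t^\omega(s_t)\oplus b_t$.

The final state is *on* exactly when $u_1=\dots=u_{T-1}=0$. In that case $b_T=u_T$ is a fair bit, so $a_T$ is a fair bit for either value of $\omega$. Nothing else depends on $\omega$, so the two laws of demonstrations coincide. The nominal trajectories agree up to $s_T$ and have different final actions. The two errors of any policy therefore sum to at least one. ∎

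## Appendix B: Proof of Theorem 3

We keep the notation of Appendix A.2.

**Lemma 3 (Supply of Votes).** Let $0<\eta<\eta_c$. Under Assumption 2, both versions satisfy $p_L\ge\lambda^L\varepsilon/B$ for every $L$.

*Proof.* We may assume that $p_L\le1/12$, since otherwise the claim is immediate. Fix $t>L+k$, and put $t_1=t-L$ and $t_0=t_1-k$. Consider the events

$$E=\{s_{t_0}\in G_{t_0}\text{ and no dispute is kept before }t_0\},$$

$$H=\{b_j=0\text{ for }t_0\le j<t\},\qquad H'=\{b_j=0\text{ for }t_0+\tau\le j<t\}.$$

We have $\mathbb P(E^c)\le1/6+1/12=1/4$. The event $H'$ depends only on the $u_j$ with $j\ge t_0$, so it is independent of $E$.

Apply Lemma 1(b) to the reversed sequence $v_j=b_{t-j}$, with $\mathcal F_0$ trivial and $\mathcal F_j=\sigma(u_i:i\ge t-j-\tau)$ for $j\ge1$. It gives $\mathbb P(H)\ge\lambda^{k+L}$ and $\mathbb P(H')\le\lambda^{-\tau}\mathbb P(H)\le3\mathbb P(H)$. Consequently,

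$$\mathbb P(E\cap H)\ge\mathbb P(H)-\mathbb P(E^c)\mathbb P(H')\ge\lambda^{k+L}/4 .$$

Condition on all the $u_j$, on $e_1,\dots,e_{t_0}$, and on $\theta_1,\dots,\theta_{t_0-1}$. On $E\cap H$, the demonstration follows $\pi^\star$ from $s_{t_0}$ to $s_t$ with fresh transition noises. Moreover,

$$K_{t_0}^{\pi^\star}(s_{t_0},\cdot)\ge c\,d_{t_1}\ge c\,\nu_{t_1}.$$

By (2) and the identity in (4), time $t$ is then a kept dispute with conditional probability at least $c\varepsilon_t/2$, in either version. When this happens, the first kept dispute lies in $I_t=\{t_0,\dots,t_1-1\}\cup\{t\}$. Thus

$$\mathbb P(\text{the first kept dispute lies in }I_t)\ge c\lambda^{k+L}\varepsilon_t/8. \tag{5}$$

For $t\le L+k$, put $I_t=\{t\}$. The event $b_1=\dots=b_{t-1}=0$ has probability at least $\lambda^{t-1}$ and is independent of the nominal trajectory. If it occurs and the first nominal disagreement is at $t$, then $t$ is the first kept dispute. So (5) holds here as well.

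Each time belongs to at most $k+1$ of the sets $I_t$. Summing (5) over $t$ proves the lemma. ∎

**Concentration.** For $N\sim\mathrm{Binomial}(n,p)$,

$$\mathbb P\big(|\sqrt N-\sqrt{np}|>\sqrt\ell\big)\le2\exp(-\ell).$$

This classical bound [9] follows from the Chernoff tail bound $\exp(-n\,\mathrm{kl}(a,p))$ [4] and the inequality $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$.

Take a union bound over the at most $2T|\Pi|$ counts involving $\pi^\star$, and set $\beta_T=0$. Lemma 2 gives $P_L^+\ge\lambda p_L-\beta_L$ and $P_L^-\le(1-\lambda)p_L+\beta_L$. Hence, with probability at least $1-\delta$, all $\pi$ and $L$ satisfy

$$\sqrt{N_L(\pi^\star,\pi)}-\sqrt{N_L(\pi,\pi^\star)}\ge\Gamma\sqrt{np_L}-2\sqrt{n\beta_L}-2\sqrt\ell . \tag{6}$$

**Selection.** Call $L$ *safe* if, for every $\pi$, either $\beta_L\le\ell/n$ or $\beta_L\le\Gamma^2p_L/16$. At a safe length, the right side of (6) is at least $\frac\Gamma2\sqrt{np_L}-4\sqrt\ell$. So $\pi^\star$ is not refuted there, and every policy that is not refuted there satisfies

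$$p_L\le\frac{256\,\ell}{\Gamma^2n}. \tag{7}$$

Suppose that every $L\in[L_0,T]$ is safe. By the selection rule, $\hat\pi$ is not refuted at any of these lengths. Thus it satisfies (7) at $L_0$.

For (i), take $L_0=T$ and apply Lemma 2(a).

For (ii), we may assume that $n\ge\ell$, since otherwise the bound exceeds one. Take

$$L_0=\min\Big\{T,\ \tau+\Big\lfloor\frac{\log(nT/\ell)}{\log(1/\mu)}\Big\rfloor\Big\}.$$

Then $\beta_L\le\ell/n$ for all $L\ge L_0$, and $\lambda^{-L_0}\le3(nT/\ell)^\rho$. Combining (7) with Lemma 3 gives the claim.

For (iii), Lemmas 2 and 3 give $\beta_L\le B\mu^{1-\tau}(\mu/\lambda)^Lp_L$. Let $L_1$ be the smallest positive integer with $B\mu^{1-\tau}(\mu/\lambda)^{L_1}\le\Gamma^2/16$. It depends only on $\eta,\tau,k,c$. Taking $L_0=\min(T,L_1)$ proves the claim with $C=256B\lambda^{-L_1}/\Gamma^2$. ∎

## Appendix C: Proof of Theorem 4

We prove (ii) first. Below, $c'$ and $C$ denote positive constants that depend only on $\eta$ and $\tau$ and may change between occurrences.

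Divide time into $M=\lfloor T/L\rfloor$ blocks of length $L$, where $L$ is chosen in Appendix C.5. Different blocks use independent latent variables. We index the positions within a block by $j=1,\dots,L$.

### C.1 A confounder with two types of activation

Put

$$D=\frac{\tau(1-\mu)}{\mu}>1,\qquad \zeta=\frac1L\min\Big\{\frac16,\frac{\mu(D-1)}{2D}\Big\},\qquad \bar\mu=\mu-\frac{D\zeta}{D-1}\ge\mu\Big(1-\frac1{2L}\Big),$$

and

$$y_j=\frac{\zeta}{D-1}+\bar\mu D^{(j-L)/\tau},\qquad x_j=1-\mu+y_j,\qquad z_j=\bar\mu\big(1-D^{(j-L)/\tau}\big).$$

Then $z_j+x_j+\zeta=1$ and $0<y_j<\mu$. The sequence $y_j$ is increasing, with

$$y_j+\zeta=Dy_{j-\tau},\qquad \sum_{j=1}^Ly_j\le C .$$

Let the $u_j$ be independent, taking the values $0,1,2$ with probabilities $z_j,x_j,\zeta$. Set $b_j=0$ for $j\le\tau$. For $j>\tau$, set

$$b_j=\mathbf 1\{u_j\ne0\text{ and none of }u_{j-\tau},\dots,u_{j-1}\text{ equals }1\}.$$

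When $b_j=1$, we say that an *activation of type* $u_j$ occurs. Writing $y=y_{j-\tau}$, we have

$$\mathbb P(b_j=1)\le(1-\mu+Dy)(\mu-y)^\tau=\eta\Big(1+\frac{\tau y}\mu\Big)\Big(1-\frac y\mu\Big)^\tau\le\eta .$$

The probability $\eta_j$ of a type 1 activation at $j>\tau$ satisfies

$$\eta\ge\eta_j\ge(1-\mu)(\mu-y_j)^\tau\ge\eta(1-\tau y_j/\mu). \tag{8}$$

### C.2 Clean runs after each type

Let $j<L$, and condition on any history up to an activation at position $j$.

**Type 2.** There is no further activation before position $L$ exactly when $u_{j+1}=\dots=u_{L-1}=0$. This has probability

$$W_j=\prod_{i=j+1}^{L-1}z_i\ge\bar\mu^{L-j}\prod_{h\ge1}\big(1-D^{-h/\tau}\big)\ge c'\mu^{L-j}. \tag{9}$$

On this event $b_L=1$ with certainty, because $z_L=0$.

**Type 1.** The next $\tau$ positions have no activation, and later activations depend only on the $u_i$ with $i>j$. For $a\in\{0,1\}$, let $R_j^a$ be the conditional probability that there is no further activation before $L$ and that $b_L=a$. It does not depend on the earlier history. The start of a block behaves in the same way, and we include it as the case $j=0$. We claim that

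$$R_j^0\ge R_j^1,\qquad R_j^0+R_j^1\le C\lambda^{L-j}. \tag{10}$$

If $L\le j+\tau$, then $R_j^1=0$ and both statements are immediate. Otherwise, the first follows from Lemma 1(b) applied to $b_{j+\tau+1},\dots,b_L$, since $\lambda\ge1/2$.

For the second, let $Z_i$ be the probability of no type 1 activation in $(j+\tau,i]$, with $Z_i=1$ for $i\le j+\tau$. Then $R_j^0+R_j^1\le Z_{L-1}$. A type 1 activation at $i$ excludes type 1 activations at the preceding $\tau$ positions, and it is independent of all earlier ones. Therefore

$$Z_i=Z_{i-1}-\eta_iZ_{i-\tau-1}\qquad(i>j+\tau).$$

Lemma 1(b) gives $Z_i\ge\lambda Z_{i-1}$. It follows that

$$V_i:=Z_i-(1-\lambda)\sum_{h=1}^\tau\lambda^{h-1}Z_{i-h}\ge\kappa Z_i,\qquad \kappa=1-\frac{\tau(1-\lambda)}\lambda>0 .$$

For $i>j+\tau$, the recursion, the bound $Z_{i-\tau-1}\le3V_{i-1}/\kappa$ and (8) give

$$V_i=\lambda V_{i-1}+(\eta-\eta_i)Z_{i-\tau-1}\le\lambda(1+Cy_i)V_{i-1}.$$

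Since $V_{j+\tau}\le1$ and $\sum_iy_i\le C$, we obtain $Z_{L-1}\le C\lambda^{L-j}$. This proves (10).

### C.3 The environment

Choose $\alpha_0=\alpha\in(0,1]$. Put $\alpha_j=0$ for $1\le j\le\tau$, and

$$\alpha_j=\frac{\alpha\,x_j(R_j^0-R_j^1)}{\zeta W_j}\qquad(\tau<j<L). \tag{11}$$

By (9) and (10), these numbers lie in $[0,1]$ provided that

$$\alpha\le c'(\mu/\lambda)^L/L. \tag{12}$$

Let $X$ be a set of $LN$ symbols, partitioned into cells $X_0,\dots,X_{L-1}$ of size $N$. The states are the symbols and $m$ *questions* $Q_1,\dots,Q_m$. The actions are the symbols, $0$ and $1$. For $\omega\in\{0,1\}^m$, the policy $\pi^\omega$ plays $\omega_i$ at $Q_i$ and plays $0$ at every symbol. This class does not depend on the partition.

The *index* of a step is the cell number of its action if that action is a symbol. Otherwise it is the cell number of its state, with questions given the number $0$. The state at position $j$ is drawn using the index $h$ of the preceding step, where $h$ is reset to $0$ at the start of each block:

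- If $j<L$, the state is uniform on $X_h$.
- If $j=L$, the state is a uniform question with probability $\alpha_h$, and is uniform on $X_0$ otherwise.

Steps after the last block have states uniform on $X_0$ and no confounding.

An activation at $j<L$ replaces the action by a uniform symbol, drawn from $X_0$ for type 1 and from $X_j$ for type 2. The randomness for this draw is an additional independent coordinate of $u_j$. An activation at $L$ flips the expert's binary action.

Assumption 2(i), and hence Assumption 1, holds by Appendix C.1. For Assumption 2(ii), let $G_t$ consist of $X_0$ and the questions. From these states, one expert step gives exactly the nominal law. Leaving $G_t$ requires a type 2 activation in the current block, which has probability at most $L\zeta\le1/6$. So the assumption holds with $k=c=1$, and in fact with $c=1$ for every $k$.

### C.4 What the learner can observe

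First erase the identities of all symbols. A block then reveals only the pattern $(b_1,\dots,b_{L-1})$, the question reached if any, and the last action.

Fix a nonzero pattern whose last activation is at $j$. Let $r$ be the probability that the pattern holds before $j$ and that none of $u_{j-\tau},\dots,u_{j-1}$ equals $1$. For each question $Q_i$,

$$\mathbb P(\text{pattern},\,Q_i,\,b_L=0)=\frac rm\,\alpha x_jR_j^0,$$

$$\mathbb P(\text{pattern},\,Q_i,\,b_L=1)=\frac rm\big(\alpha x_jR_j^1+\alpha_j\zeta W_j\big).$$

These are equal by (11), so the likelihood of such a block does not depend on $\omega$. The same is true of a block with no question. Only a block with the all-zero pattern that ends at $Q_i$ has a likelihood depending on $\omega_i$. By (10), the data contain such a block with probability at most $CnM\alpha\lambda^L/m$. This is at most $1/2$ if

$$\alpha\le c'\,\frac{m\lambda^{-L}}{nM}. \tag{13}$$

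Draw $\omega$ uniformly, and suppose also that $\alpha\le1/M$. An independent nominal trajectory meets a question with probability $1-(1-\alpha)^M\ge M\alpha/2$. Its erased history up to the first question $Q_I$ is independent of $\omega$ and of the data. With probability at least $1/2$, the data leave $\omega_I$ uniformly distributed. Every learner using erased observations therefore has average error at least $M\alpha/8$.

We now restore the symbols and draw the partition uniformly at random. Planted partitions of this kind are a standard device in offline lower bounds [2]. The $n$ demonstrations and the nominal trajectory contain at most $2(n+1)T$ symbols, at positions determined by the erased observations.

Condition on $\omega$, the erased observations and the cell numbers of all these symbols. None of them depends on the partition. For any partition, the symbols are distinct except with probability at most $4(n+1)^2T^2/N$, and this probability is the same for every partition. Given that they are distinct, averaging over the partition makes them a uniform tuple of distinct elements of $X$, by symmetry.

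A learner with erased observations can generate such a tuple itself. Hence the symbols reduce the average error by at most $4(n+1)^2T^2/N$. For $N\ge64(n+1)^2T^2/(M\alpha)$, every learner has expected error at least $M\alpha/16$ for some $\omega$ and some partition.

### C.5 Choice of parameters

Take the largest $\alpha\le1/M$ satisfying (12) and (13). Since $M\ge T/(2L)$,

$$M\alpha\ge c'\min\Big\{1,\ \lambda^{-L}\frac{T\mu^L}{L^2},\ \lambda^{-L}\frac mn\Big\}.$$

Let $L$ be the largest integer in $[1,T]$ with $T\mu^{L-1}/L^2\ge m/n$. It exists because $L=1$ qualifies. Then

$$M\alpha\ge c'\min\{1,\ \lambda^{-L}m/n\}.$$

If $L=T$, this proves (ii). If $L<T$, maximality gives

$$\lambda^{-L}=\mu^{-\rho L}\ge\Big(\frac{nT}{m(L+1)^2}\Big)^\rho .$$

The defining inequality also gives $L+1\le C\log(2nT)$. Since $\rho<1$, part (ii) follows.

**Part (i).** Use a single block with $L=T$ and the confounder of Appendix C.1. Replace the symbols by the states *on* and *off* of Appendix A.4, and let every activation flip the binary action. If no action $1$ has occurred before time $T$, the final state is a uniform question with probability $\alpha$. In all other cases it is *off*. These dynamics are fixed and may be revealed to the learner.

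By (10), the data reach a given question with probability at most $Cn\alpha\lambda^T/m$. This is at most $1/2$ for $\alpha=\min\{1,c'm\lambda^{-T}/n\}$. The nominal trajectory reaches a question with probability $\alpha$, so the average error is at least $\alpha/4$.

**Part (iii).** Use the environment of Appendix C.3 with $L=1$ and $\alpha=m/(2nT)$. There is one cell and no confounding, so the dynamics are known. Each question appears in the data with probability at most $1/2$. The usual missing-mass argument [10], as in Appendix C.4, gives average error at least $T\alpha/8=m/(16n)$. ∎
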